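# The Best Step-Size for Tracking Linear Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhai, Koriche, Wang and Gao showed that gradient descent on the regularized hinge loss follows a drifting concept better with a constant step-size than with the usual decreasing ones. We ask how well it can track when the step-size may be any function of the data. Over $T$ rounds with total shifting amount $S$, every schedule fixed in advance has worst-case shifting regret $\Omega(\sqrt{TS})$. We give a rule that raises the step-size with the squared distance between the predictor and its running average. Tuned to $S$, it achieves $O(T^{1/3}S^{2/3}+\ln T)$, the minimax rate over all online algorithms. The bound holds for all Lipschitz strongly convex losses in any dimension, and it tolerates the truncation of small weights. The best previous bounds use ensembles and lose logarithmic factors. The rule is also uniformly best in its class: given any deterministic step-size rule, one setting of our parameter does as well, up to a constant factor, for all $S$ at once. Finally, the best drift detector that discards the model has regret $\Theta((TS^2\ln(T/S))^{1/3})$, which is slightly but provably worse.**

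***Index Terms*—concept drift, adaptive step-size, online gradient descent, shifting regret.**

## I. Introduction

An online classifier in a changing environment must decide how quickly to forget. A spam filter that reacts strongly to each message is at the mercy of noise, while one that reacts weakly keeps serving preferences that its user has abandoned. In gradient descent, this decision is made by the step-size.

Zhai *et al.* [1] studied this choice for gradient-descent linear classifiers (GD-LC) under the regularized hinge loss. Among three standard schedules, the constant one gave the best tracking bound, of order $\sqrt{TS}$ against comparators that move a total distance $S$ in $T$ rounds. They built their sparse classifier SALC on this schedule. In their experiments, however, SALC tracked large drifts better still when a drift detector was allowed to restart it. This suggests that the learner should choose when to forget by looking at the data, and it raises our question: *what is the best step-size rule for tracking?*

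Two difficulties stand in the way.

1) *False alarms*: on an adversarial stream, an apparent drift can stop as soon as the learner reacts to it.
2) *Irreversibility*: a learner with a single predictor cannot return to the model that it has just overwritten.

Existing algorithms with regret $\tilde O(T^{1/3}S^{2/3})$ on adversarial streams [2]–[4] avoid both difficulties by keeping many models of different ages. We show that one predictor suffices. Our contributions are as follows.

1) We propose the anchored linear classifier (ALC), which is GD-LC with a data-dependent step-size. It stores one extra vector and uses one gradient per round. Its shifting regret is $O(T^{1/3}S^{2/3}+\ln T)$. To our knowledge, this is the first bound for general strongly convex losses that matches the lower bound up to a constant factor. An average of $O(\ln T)$ copies achieves it without knowing $S$.
2) We determine the best regret of GD-LC wrapped with a restarting drift detector. It exceeds the minimax rate by a factor of order $\ln^{1/3}(T/S)$.
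3) We prove that ALC dominates, up to a constant factor and for all $S$ simultaneously, every deterministic learner that updates by rescaling its predictor and adding a multiple of the current instance.

TABLE I. Best worst-case shifting regret in high dimension, for $4\le S\le T/4$.

| Class of learners | Regret | Reference |
|---|---|---|
| Fixed schedule | $\Theta(\sqrt{TS})$ | [1], Theorem 1 |
| Fixed schedule with a restarting detector | $\Theta((TS^2\ln(T/S))^{1/3})$ | Theorems 3 and 4 |
| Data-dependent step-size | $\Theta((TS^2)^{1/3})$ | Corollary 1 |
| All online algorithms | $\Theta((TS^2)^{1/3})$ | Corollary 1 |

Section II defines the problem, and Section III treats fixed schedules. Section IV presents and analyzes ALC. Section V compares it with drift detectors and with arbitrary step-size rules. Section VI discusses related work, and Section VII concludes.

## II. Notation and Problem Definition

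Norms are Euclidean, $T\ge2$, and $\Pi_W$ is the projection onto a closed convex set $W\subseteq\mathbb R^d$. In round $t$, the learner chooses $w_t$ and then observes a loss $f_t$. For comparators $u_1,\dots,u_T$, the shifting regret and the total shifting amount are

$$\mathrm{Regret}^T=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|.$$

Our upper bounds hold for comparators in $W$ whenever the losses have subgradients such that, for all $w,u\in W$,

$$\|\nabla f_t(w)\|\le G,\qquad f_t(u)\ge f_t(w)+\nabla f_t(w)^\top(u-w)+\tfrac\lambda2\|u-w\|^2. \tag{1}$$

These conditions imply that $W$ has diameter at most $2G/\lambda$, and that one round contributes at most $G^2/(2\lambda)$ to the regret.

In classification, the learner receives $x_t$ with $\|x_t\|\le R$ and a label $y_t\in\{-1,+1\}$, and

$$f_t(w)=\tfrac\lambda2\|w\|^2+\max\{0,1-y_tw^\top x_t\}.$$

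Then (1) holds with $G=2R$ on the ball $W$ of radius $R/\lambda$. Comparators outside $W$ are covered too, since projecting them onto $W$ increases neither their loss nor $\mathcal S_T$.

Our lower bounds concern classification with $\lambda=R=1$. For a deterministic learner, let $\mathcal R(S)$ be the supremum of $\mathrm{Regret}^T$ over all streams and all comparators with $\mathcal S_T\le S$. In particular, $\mathcal R(0)$ is the worst-case static regret. With $p_t=y_tx_t$, we have

$$f_t(w)-f_t(u)\ge\tfrac12\|w-p_t\|^2-\tfrac12\|u-p_t\|^2\qquad\text{for all } w\in\mathbb R^d,\ \|u\|\le1. \tag{2}$$

The lower bounds carry over to every $\lambda\ge R^2$ when regret is measured in units of $R^2/\lambda$ and distance in units of $R/\lambda$. For $\lambda<R^2$, one uses instances of norm $\sqrt\lambda$, and the upper and lower bounds then match up to factors depending only on $R^2/\lambda$.

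## III. GD-Based Linear Classifiers with Fixed Schedules

GD-LC starts from $w_1=0$ and, with $0\le\eta_t<1/\lambda$, sets

$$w_{t+1}=(1-\lambda\eta_t)w_t+\eta_t\,\mathbb 1[y_tw_t^\top x_t<1]\,y_tx_t.$$

When $\lambda=R=1$, induction gives $\|w_t\|<1$, so the update is

$$w_{t+1}=(1-\eta_t)w_t+\eta_tp_t. \tag{3}$$

For a constant step-size $\eta$, Theorem 1(3) of [1] gives $\mathcal R(S)\le(S+1)/\eta+2\eta T$. No schedule improves on the resulting rate. A lower bound of this kind is known for noisy forecasting [5], and we record the version needed here.

**Theorem 1.** *Let the step-sizes of GD-LC be fixed in advance, and let $r=\mathcal R(0)$. For all $S\ge4$,*

$$\mathcal R(S)\ge\frac{ST}{8S+128r}.$$

*Since also $\mathcal R(S)\ge r$, we have $\mathcal R(S)=\Omega(\sqrt{TS})$ for $4\le S\le T$.*

*Proof.* See Appendix A. □

**Remarks** A schedule with static regret $T/N$ pays order $N$ for each unit of drift, until its regret becomes linear. The next section reduces this price to $\sqrt N$.

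## IV. An Anchored Linear Classifier (ALC)

ALC maintains an *anchor* $a_t$, which is a running average of past predictors, and an *age* $n_t$, which determines the step-size. The age grows by $1/4$ per round up to a cap $N$. If the predictor is farther from the anchor than a multiple of $1/\sqrt{n_t}$, the age is reduced just enough to restore that relation.

**Algorithm 1: ALC**

**Input:** $\lambda$, $G$, and a cap $N\in[9,\infty]$.

Choose $w_1=a_1\in W$ (the origin, for classification) and set $n_1=9$. For $t=1,2,\dots$:

1. Predict with $w_t$ and suffer $f_t(w_t)$.
2. Set $m_t=n_t+\frac14$ and $\eta_t=1/(\lambda m_t)$.
3. Set $a_{t+1}=a_t+(w_t-a_t)/(4m_t)$.
4. Set $z_{t+1}=\Pi_W(w_t-\eta_t\nabla f_t(w_t))$.
5. Set $w_{t+1}=z_{t+1}$, or optionally any point of $W$ within distance $\epsilon_t=G\sqrt\lambda\,\eta_t^{3/2}$ of $z_{t+1}$.
6. Set $n_{t+1}=\min\big\{m_t,\ N,\ (6G/\lambda)^2/\|w_{t+1}-a_{t+1}\|^2\big\}$, where division by zero gives $\infty$.

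For classification the projection is never active, so Step 4 is the GD-LC update. The anchor influences the predictor only through the step-size. The option in Step 5 accommodates the truncation of SALC, since setting coordinates to zero keeps a vector in the ball.

Multiplying vectors by $\lambda/G$ and losses by $\lambda/G^2$, we may assume in the analysis that $\lambda=G=1$. Then $W$ has diameter at most 2 and contains $w_t$ and $a_t$. With $C=6$, Step 6 therefore maintains

$$9\le n_t\le N,\qquad \sqrt{n_t}\,\|w_t-a_t\|\le C. \tag{4}$$

The following lemmas hold for any $C\ge6$, which will be useful in Section V.

The usual potential $n\|w-u\|^2$ changes by order $n$ when the comparator moves a unit distance. We replace it by

$$\Phi(w,a,n;u)=n\|w-u\|^2-n\|a-u\|^2+\min_{\xi\in\mathbb R^d}\Big\{2n\|a-\xi\|^2+8C\sqrt n\,\|\xi-u\|\Big\}.$$

For $n>0$, the minimizer $\xi$ is the projection of $u$ onto the ball with center $a$ and radius $2C/\sqrt n$. Writing $D=\|a-u\|$, the minimum equals $2nD^2$ if $\sqrt nD\le2C$, and $8C\sqrt nD-8C^2$ otherwise. It is thus a Huber function of $\sqrt nD$.

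**Lemma 1.** *The potential has the following properties.*

1) *$\Phi(w,a,n;u)\le n\|w-u\|^2+n\|a-u\|^2$.*
2) *If $\sqrt n\|w-a\|\le C$, then $\Phi$ is $10C\sqrt n$-Lipschitz in $u$.*
3) *If $\sqrt n\|w-a\|\le2C$ and $0\le n'\le n$, then*
$$\Phi(w,a,n;u)-\Phi(w,a,n';u)\ge\tfrac12(n-n')\|w-a\|^2.$$
*In particular, $\Phi(w,a,n;u)\ge\frac n2\|w-a\|^2\ge0$.*

*Proof.* For 1), take $\xi=u$.

For 2), the first two terms together are affine in $u$, with gradient of norm $2n\|w-a\|\le2C\sqrt n$. The last term is a minimum of $8C\sqrt n$-Lipschitz functions of $u$.

For 3), the function $\nu\mapsto\Phi(w,a,\nu;u)$ is continuous on $[0,n]$ and vanishes at $0$. Where $\sqrt\nu D<2C$, its derivative is $\|w-u\|^2+D^2\ge\frac12\|w-a\|^2$. Where $\sqrt\nu D>2C$, its derivative is

$$\|w-u\|^2-D^2+\frac{4CD}{\sqrt\nu}\ \ge\ \|w-a\|^2+2D\Big(\frac{2C}{\sqrt\nu}-\|w-a\|\Big)\ \ge\ \|w-a\|^2.$$

Integrating from $n'$ to $n$ proves the claim. □

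The next lemma shows that strong convexity can pay for Steps 2 and 3.

**Lemma 2.** *Let $n>0$ and $\sqrt n\|w-a\|\le C$. Put $m=n+\frac14$ and $a'=a+(w-a)/(4m)$. Then*

$$\Phi(w,a',m;u)\le\Phi(w,a,n;u)+\tfrac12\|w-u\|^2.$$

*Proof.* Let $\Delta=\frac n{4m}\|w-a\|^2$. Since $ma'=na+w/4$, every vector $v$ satisfies

$$m\|a'-v\|^2=n\|a-v\|^2+\tfrac14\|w-v\|^2-\Delta.$$

Let $\xi$ be the minimizer in $\Phi(w,a,n;u)$, and use the same $\xi$ to bound $\Phi(w,a',m;u)$. Apply the identity with $v=u$ and with $v=\xi$, and note that $\sqrt m-\sqrt n\le1/(8\sqrt n)$. This gives

$$\Phi(w,a',m;u)-\Phi(w,a,n;u)\le\frac12\Big(\|w-\xi\|^2+\frac{2C}{\sqrt n}\|\xi-u\|\Big)-\Delta.$$

It remains to bound the expression in parentheses by $\|w-u\|^2$. This is immediate if $\xi=u$. Otherwise, $\xi=a+(2C/\sqrt n)e$ and $u=\xi+\|\xi-u\|e$ for a unit vector $e$. Then $(\xi-w)^\top e\ge 2C/\sqrt n-\|w-a\|\ge C/\sqrt n$, and so

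$$\|u-w\|^2\ge\|\xi-w\|^2+2\|\xi-u\|(\xi-w)^\top e\ge\|w-\xi\|^2+\frac{2C}{\sqrt n}\|\xi-u\|.\qquad\square$$

**Lemma 3.** *Suppose that (4) holds in round $t$. After Steps 2–5, we have $\sqrt{m_t}\|w_{t+1}-a_{t+1}\|\le2C$ and, for every $u\in W$,*

$$2\big(f_t(w_t)-f_t(u)\big)\le\Phi(w_t,a_t,n_t;u)-\Phi(w_{t+1},a_{t+1},m_t;u)+16\ln\frac{m_t}{n_t}.$$

*Proof.* Write $n=n_t$, $m=m_t$ and $E=\|w_t-u\|$. The first claim follows from $w_t-a_{t+1}=\frac nm(w_t-a_t)$ and $\|w_{t+1}-w_t\|\le m^{-1}+m^{-3/2}$.

By (1) and the non-expansiveness of the projection,

$$m\|z_{t+1}-u\|^2\le mE^2-2\big(f_t(w_t)-f_t(u)\big)-E^2+\frac1m.$$

Since $\|z_{t+1}-u\|\le E+1/m$ and $\epsilon_t=m^{-3/2}$, Step 5 satisfies

$$m\|w_{t+1}-u\|^2-m\|z_{t+1}-u\|^2\le\frac{2E}{\sqrt m}+\frac2{m^{3/2}}+\frac1{m^2}\le\frac{E^2}2+\frac3m.$$

The last inequality uses $2E/\sqrt m\le E^2/2+2/m$ and $m\ge9$. The potential depends on $w$ only through its first term, so the two displays give

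$$\Phi(w_{t+1},a_{t+1},m;u)-\Phi(w_t,a_{t+1},m;u)\le-2\big(f_t(w_t)-f_t(u)\big)-\frac{E^2}2+\frac4m.$$

Add the inequality of Lemma 2, and use $4/m=16(1-n/m)\le16\ln(m/n)$. □

These lemmas yield our main bound.

**Theorem 2.** *Assume (1), and let $\bar N=\min\{N,9+T/4\}$. For every comparator sequence in $W$, and for any choices made in Step 5,*

$$\mathrm{Regret}^T_{\mathrm{ALC}}\le30\,G\sqrt{\bar N}\,\mathcal S_T+\frac{G^2}\lambda\Big(\frac{2T}N+8\ln\bar N+19\Big).$$

*Proof.* Take $\lambda=G=1$ and $C=6$. Write $\Phi_t(u)=\Phi(w_t,a_t,n_t;u)$ and $\bar m_t=\min\{m_t,N\}$. We claim that

$$\Phi(w_{t+1},a_{t+1},m_t;u)-\Phi_{t+1}(u)\ge16\ln\frac{\bar m_t}{n_{t+1}}. \tag{5}$$

By the first claim of Lemma 3, we may apply Lemma 1(3). If $n_{t+1}=\bar m_t$, it shows that the left side is nonnegative, as required. Otherwise $\|w_{t+1}-a_{t+1}\|^2=36/n_{t+1}$, and the left side is at least

$$18\Big(\frac{m_t}{n_{t+1}}-1\Big)\ge16\ln\frac{\bar m_t}{n_{t+1}}.$$

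This proves (5).

Since $m_t\le N+\frac14$, we have $\ln(m_t/\bar m_t)\le1/(4N)$. Combining this with (5) and Lemma 3 gives

$$2\big(f_t(w_t)-f_t(u_t)\big)\le\Phi_t(u_t)-\Phi_{t+1}(u_t)+16\ln\frac{n_{t+1}}{n_t}+\frac4N.$$

We have $n_t\le\bar N$ for all $t\le T+1$. By Lemma 1, $\Phi_1(u_1)\le72$, $\Phi_{T+1}(u_T)\ge0$, and

$$\Phi_{t+1}(u_{t+1})-\Phi_{t+1}(u_t)\le10C\sqrt{\bar N}\,\|u_{t+1}-u_t\|.$$

Summing over $t$, we obtain

$$2\,\mathrm{Regret}^T\le72+10C\sqrt{\bar N}\,\mathcal S_T+16\ln\frac{\bar N}9+\frac{4T}N. \tag{6}$$

The theorem follows from $36-8\ln9<19$ after undoing the scaling. □

**Corollary 1.** *Assume (1).*

1) *With $N=\max\{9,(GT/(\lambda S))^{2/3}\}$, for all comparators with $\mathcal S_T\le S$,*
$$\mathrm{Regret}^T_{\mathrm{ALC}}\le32\Big(\frac{G^4TS^2}\lambda\Big)^{1/3}+\frac{G^2}\lambda\big(8\ln(T+9)+19\big).$$
2) *An exponentially weighted average of $1+\lceil\log_4T\rceil$ copies of ALC has regret at most $62(G^4T\mathcal S_T^2/\lambda)^{1/3}+O((G^2/\lambda)\ln T)$ against all comparator sequences simultaneously.*
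3) *These rates are optimal. For classification with $\lambda=R=1$ and $0\le S\le T$, every learner has $\mathcal R(S)=\Omega(T^{1/3}S^{2/3}+\ln T)$.*

*Proof.* See Appendix B. Part 3 is essentially known [2], [5], [6] and is included for completeness. □

**Remarks** Inequality (5) explains why false alarms are harmless. Reducing the age from $m$ to $n$ commits the learner to larger steps for a while, at a cost of order $\ln(m/n)$. The reduction happens only when the predictor and the anchor are far apart. No comparator is then close to both, and the potential drops by enough to cover the cost, whether or not the drift continues.

With $N=\infty$, ALC needs neither $T$ nor $S$ and has regret $O(\ln T+\sqrt T\mathcal S_T)$. The bound in [1] for $\eta_t=1/(\lambda t)$ is $O(\ln T+T\mathcal S_T)$. The truncation tolerance is of order $\eta_t^{3/2}$, compared with $\eta^2$ in [1]. As in that paper, we do not bound the number of non-zero weights.

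## V. Comparison with Other Learners

### A. Comparison with drift detectors

A *restarting learner* runs GD-LC with a fixed schedule. After any round, a detector may reset the predictor to zero and the schedule to its first term. The detector can be any deterministic function of the past.

The anchor provides such a detector. For finite $N$, let $C=\sqrt{74+32\ln N}$ and replace Step 6 by the following.

6′. If $\sqrt{m_t}\|w_{t+1}-a_{t+1}\|>CG/\lambda$, reset $w_{t+1}=a_{t+1}=w_1$ and $n_{t+1}=9$. Otherwise, set $n_{t+1}=\min\{m_t,N\}$.

Between resets, the step-sizes now follow a fixed schedule.

**Theorem 3.** *Assume (1). With Step 6′,*

$$\mathrm{Regret}^T\le5G\sqrt{N(74+32\ln N)}\;\mathcal S_T+\frac{G^2}\lambda\Big(\frac{2T}N+8\ln N+19\Big).$$

*In particular, for $2\le S\le T/4$, some restarting learner has $\mathcal R(S)=O((TS^2\ln(T/S))^{1/3})$.*

*Proof.* Normalize as before. Step 6′ maintains (4) with the new $C$, so it suffices to verify (5), with its first term evaluated before any reset.

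Without a reset, (5) follows from Lemma 1(3). At a reset, Lemma 1 shows that the potential is at least $C^2/2$ beforehand and at most $72$ afterwards. The drop is at least $16\ln N-35\ge16\ln(N/9)$, so (5) holds again. Inequality (6) then gives the bound.

For the last claim, put $\tau=T/S$ and take $N=\max\{9,(\tau^2/\ln\tau)^{1/3}\}$. □

No choice of schedule and detector removes the logarithm.

**Theorem 4.** *Let $d>T$ and $2\le S\le T/4$. Every restarting learner has*

$$\mathcal R(S)=\Omega\big((TS^2\ln(T/S))^{1/3}\big).$$

*Proof.* See Appendix C. □

**Remarks** Theorem 3 gives a worst-case counterpart to the gains from drift detection observed in [1]: a suitable detector improves the exponent of $T$ from $1/2$ to $1/3$. Theorem 4 shows that discarding the model is nevertheless inferior to raising the step-size gradually.

### B. Comparison with arbitrary step-size rules

Call a deterministic learner *additive* if $w_1=0$ and

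$$w_{t+1}\in\operatorname{span}\{w_t,x_t\}\quad\text{for all }t.$$

The two coefficients may be any real numbers, computed from the whole history including $(x_t,y_t)$. This class contains GD-LC with every deterministic step-size rule, all restarting learners, the shifting Perceptron [7], and ALC without truncation.

**Theorem 5.** *Let $d\ge3$. Every additive learner with static regret $r=\mathcal R(0)<\infty$ satisfies $r\ge\frac14\ln(T+1)$ and, for all $S\ge0$,*

$$\mathcal R(S)\ge\min\Big\{\frac T4,\ \frac S{16}\sqrt{\frac Tr}\Big\}.$$

*Proof.* We keep one component of the instance orthogonal to the predictor, and show that a learner with small static regret can make this component turn only slowly.

*The stream.* Work in $\mathbb R^3$. Fix a unit vector $e$ and let $P=e^\perp$. We maintain a unit vector $b_t$ of which $w_t$ is a multiple, written as

$$b_t=h_te+s_to_t,\qquad o_t\in P,\quad\|o_t\|=1,\quad s_t>0.$$

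Start with any unit vector $b_1\in P$, so that $s_1=1$. Let $v_t\in P$ be a unit vector orthogonal to $o_t$, with its sign chosen so that $v_t^\top v_{t-1}\ge0$ for $t\ge2$. Present $x_t=(e+v_t)/\sqrt2$ with label $+1$. Then let $b_{t+1}=w_{t+1}/\|w_{t+1}\|$, or $b_{t+1}=b_t$ if $w_{t+1}=0$.

*The turning of $v_t$.* Put $\kappa_t=h_t/s_t$. The vector $e-\kappa_to_t-v_t$ is orthogonal to $b_t$ and $x_t$, and hence to $b_{t+1}$. It is not orthogonal to $e$, so $s_{t+1}>0$. Writing $o_{t+1}=o_t\cos\phi_t+v_t\sin\phi_t$, the orthogonality reads

$$\kappa_{t+1}=\kappa_t\cos\phi_t+\sin\phi_t.$$

Hence $\kappa_{t+1}^2=\kappa_t^2+1-(\kappa_t\sin\phi_t-\cos\phi_t)^2$. Since $1+\kappa_t^2=s_t^{-2}$, this is equivalent to

$$\frac{s_t^2}{s_{t+1}^2}=1+s_t^2-\theta_t^2,\qquad\text{where }\theta_t=h_t\sin\phi_t-s_t\cos\phi_t. \tag{7}$$

Let $V=\sum_{t\le T}s_t^2$. By (7), $s_{t+1}^{-2}\le s_t^{-2}+1$, so $s_t^2\ge1/t$ and $V\ge\ln(T+1)$. Taking logarithms in (7), using $\ln(1+x)\le x$ and summing, we also get

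$$\sum_{t<T}\theta_t^2\le V+\ln(s_T^2/s_1^2)\le V.$$

If $(h_t,s_t)=(\cos\psi,\sin\psi)$, then $\theta_t=\sin(\phi_t-\psi)$, and so $|\sin\phi_t|\le|\theta_t|+s_t$. Moreover,

$$\|v_{t+1}-v_t\|^2=2(1-|\cos\phi_t|)\le2\sin^2\phi_t.$$

The Cauchy–Schwarz inequality now gives $\sum_{t<T}\|v_{t+1}-v_t\|\le2\sqrt{2TV}$.

*The regret.* For $\delta\in[0,1]$, let $u_t=(e+\delta v_t)/\sqrt2$. These comparators have $\|u_t\|\le1$ and $\mathcal S_T\le2\delta\sqrt{TV}$. The vector $v_t$ is orthogonal to $e$ and $w_t$, and the distance from $e$ to the line $\mathbb Rb_t$ is $s_t$. By (2),

$$f_t(w_t)-f_t(u_t)\ge\frac12\Big\|w_t-\frac e{\sqrt2}\Big\|^2+\frac{1-(1-\delta)^2}4\ge\frac{s_t^2+\delta}4.$$

Taking $\delta=0$ gives $r\ge V/4$, which proves the first claim. Taking $\delta=\min\{1,S/(4\sqrt{Tr})\}$ then gives $\mathcal S_T\le S$ and regret at least $\delta T/4$. □

**Corollary 2.** *There is an absolute constant $c$ such that, for every $T$, every $d\ge3$ and every additive learner $A$, some cap $N$ gives*

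$$\mathcal R_{\mathrm{ALC}}(S)\le c\,\mathcal R_A(S)\quad\text{for all }S\ge0.$$

*Proof.* Let $r=\mathcal R_A(0)$, so that $\mathcal R_A(S)\ge r$. Here $G=2$ and $\lambda=1$, and the regret of ALC never exceeds $2T$. This settles the case $r>T/9$.

Otherwise take $N=T/r$. Since $r\ge\frac14\ln(T+1)$, Theorem 2 gives

$$\mathcal R_{\mathrm{ALC}}(S)\le O(r)+\min\{2T,\ 60S\sqrt{T/r}\}.$$

By Theorem 5, the last term is $O(\mathcal R_A(S))$. □

**Remarks** In worst-case terms, choosing a deterministic step-size rule amounts to choosing the number $N$. This choice cannot be avoided. For example, an additive learner with static regret $O(\ln T)$ has $\mathcal R(1)=\Omega(\sqrt{T/\ln T})$, whereas the average in Corollary 1(2) has static regret $O(\ln T)$ and $\mathcal R(1)=O(T^{1/3})$.

## VI. Related Work

**Shifting regret for strongly convex losses** Baby and Wang obtained the rate $\tilde O(T^{1/3}S^{2/3})$ for smooth losses [2], and then for proper learning with non-smooth strongly convex losses [3]. Their bounds use the $\ell_1$ shifting amount and depend on the dimension. Wang *et al.* [4] recently removed the dependence on the dimension by a reduction to switching regret. This is the best previous result that we know of. All three works use ensembles, adapt to unknown $S$, and are optimal up to logarithmic factors. Corollary 1(2) removes those factors, and Corollary 1(1) also removes the ensemble when $S$ is given.

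**Restarts and lower bounds** For one-dimensional signals under independent noise, Baby and Wang [5] showed that fixed schedules suffer regret $\tilde\Omega(\sqrt T)$ and that adaptive restarts are optimal up to logarithmic factors. Theorems 3 and 4 concern adversarial streams and identify the logarithmic factor. Jacobsen and Cutkosky [8] proved limitations on the shifting regret of a different class, follow-the-regularized-leader. Choosing gradients orthogonal to the learner's move is a classical device [9]. The new step in Theorem 5 is to bound their turning by the static regret.

**Adaptive step-sizes** Raising the learning rate after a persistent displacement is an old idea [10], [11]. Distances between iterates also drive step-sizes in stationary stochastic optimization [12], [13], and thresholds of order $1/\sqrt n$ are used in adaptive windowing [14]. These works do not give adversarial shifting regret bounds of the above order. A compression tolerance of order $\eta^{3/2}$ was used by Koppel *et al.* [15] for stationary kernel learning.

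## VII. Conclusion

The constant step-size recommended in [1] attains the best tracking rate among fixed schedules, but a data-dependent step-size does polynomially better. With one running average, gradient descent attains the minimax shifting regret for strongly convex losses, even when small weights are truncated. Up to a constant factor, no deterministic step-size rule offers a better tradeoff between static and shifting regret.

The lower bounds of Section V do not cover randomized rules on streams fixed in advance. They also do not cover detectors that retrain on stored instances after an alarm, as the wrapper used in [1] does. These cases remain open, as does the empirical performance of ALC, whose constants we have not optimized.

## Appendix A: Proof of Theorem 1

Use one coordinate and $p_t\in\{-1,+1\}$.

First choose each $p_t$ so that $p_tw_t\le0$. By (2), the regret against $u=0$ is at least $\sum_t|w_t|$. By (3), $\eta_t\le|w_{t+1}-w_t|\le|w_t|+|w_{t+1}|$. Hence $\sum_{t<T}\eta_t\le2r$.

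Group the rounds by the value of $\lfloor(8/S)\sum_{s<t}\eta_s\rfloor$. This gives at most $1+16r/S$ intervals. Let $I$ be the longest. The step-sizes in $I$, excluding the last one, sum to at most $S/8$.

Now build a second stream. Put $p_0=1$. Let $p_t=-p_{t-1}$ if $t\in I$ and $p_{t-1}w_t>1/2$, and let $p_t=p_{t-1}$ otherwise. Between consecutive flips the predictor moves by more than 1, and in round $t$ it moves by at most $2\eta_t$. There are therefore at most $1+S/4$ flips, and the comparators $u_t=p_t$ have $\mathcal S_T\le2+S/2\le S$.

By (2), every round has nonnegative regret. Rounds in $I$ have $p_tw_t\le1/2$, and hence regret at least $1/8$. Thus $\mathcal R(S)\ge|I|/8\ge ST/(8S+128r)$. □

## Appendix B: Proof of Corollary 1

In Parts 1 and 2, take $\lambda=G=1$. The regret is always at most $T/2$, so the claims are trivial when $S$, respectively $\mathcal S_T$, exceeds $T/27$. We assume that it does not.

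**Part 1.** We have $N=(T/S)^{2/3}$, and the claim follows by substitution in Theorem 2.

**Part 2.** Run copies with caps $9\cdot4^j$ for $0\le j\le\lceil\log_4T\rceil$, each using the gradient at its own predictor. Predict their average, with weights proportional to the exponential of minus their cumulative losses.

The restriction $h$ of $f_t$ to any unit-speed segment satisfies $h''\ge1\ge(h')^2$ in the sense of distributions, so $e^{-f_t}$ is concave. For such losses, the cumulative loss of the average exceeds that of each copy by at most the logarithm of the number of copies [16, Prop. 3.1].

Let $N$ be the smallest cap that is at least $\min\{T,(T/\mathcal S_T)^{2/3}\}$. Then $T/N\le1+T^{1/3}\mathcal S_T^{2/3}$ and $\sqrt N\mathcal S_T\le2T^{1/3}\mathcal S_T^{2/3}$. Apply Theorem 2 to this copy.

**Part 3.** For the losses $\frac12\|w-p_t\|^2$ with $\|p_t\|\le1$, the minimax static regret is $\Theta(\ln T)$ [6]. By (2), $\mathcal R(S)=\Omega(\ln T)$. This suffices when $S<\sqrt{2/T}$.

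Otherwise let $\ell=\lceil(\sqrt2T/S)^{2/3}\rceil\le T$, and let the $p_t$ be independent uniform signs in one coordinate. Every learner has expected loss at least 1 per round. On each of $\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell$, let $u_t$ be $(2\ell)^{-1/2}$ times the sign of the block sum. Let $u_t=0$ afterwards. Then $\mathcal S_T\le\sqrt2T\ell^{-3/2}\le S$.

By Khintchine's inequality, a block sum has expected absolute value at least $\sqrt{\ell/2}$. The expected loss of the comparator on a block is therefore at most $\ell+\frac14-\frac12$. Hence $\mathcal R(S)\ge\frac14\lfloor T/\ell\rfloor=\Omega(T^{1/3}S^{2/3})$. □

## Appendix C: Proof of Theorem 4

The restarts divide the $T$ rounds into *epochs*. The *clock* $j$ of a round is its position in its epoch, and $\eta_j\in[0,1)$ is the step-size at clock $j$. Set

$$k=\lfloor S/2\rfloor,\qquad\tau=T/k\ge8,\qquad L=\lceil(\tau\ln\tau)^{1/3}\rceil,\qquad\beta=\frac{\ln L}{4L}.$$

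Then $L\ge3$, $kL\le T/2$ and $\beta\le1/4$.

**Step 1: The weights.** By (3), the predictor at clock $j$ is a convex combination of $0$ and the $j-1$ earlier vectors $p_t$ of its epoch. Let $q_j\le1$ be the sum of the squares of these $j$ weights. Then $q_1=1$ and

$$q_{j+1}=(1-\eta_j)^2q_j+\eta_j^2\ge\frac{q_j}{1+q_j}.$$

Hence $q_j\ge1/j$ and $q_j/q_{j+1}\le2$. It follows that

$$8\eta_j-16q_{j+1}\le\frac{\eta_j^2}{q_{j+1}}=1-(1-\eta_j)^2\frac{q_j}{q_{j+1}}\le\ln\frac{q_{j+1}}{q_j}+4\eta_j.$$

Summing over an epoch of length $\ell$ gives

$$\sum_{j<\ell}\eta_j\le4\sum_{j\le\ell}q_j. \tag{8}$$

Let $Q$ be the sum of $q_j$ over all $T$ rounds. Every epoch contributes at least 1 to $Q$, and an epoch longer than $L$ contributes at least $\ln L$.

**Step 2: The stream.** Let $e_0,\dots,e_T$ be orthonormal, and let $p_t=(e_0+v_t)/\sqrt2$. In a *quiet* round, $v_t=e_t$. Throughout a *burst* that begins in round $s$, $v_t=e_s$.

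When no burst is under way, a burst begins in the current round if all of the following hold, and the round is quiet otherwise:

- fewer than $k$ bursts have been completed;
- the clock satisfies $j>L$;
- $\eta_j+\dots+\eta_{j+L-1}\le\beta$.

A burst is *completed* after $L$ rounds, and is *aborted* if its epoch ends sooner. Let $u_t=p_t$ during completed bursts and $u_t=e_0/\sqrt2$ elsewhere. Then $\mathcal S_T\le\sqrt2k\le S$.

**Step 3: The regret.** Any two vectors $v_t$ are equal or orthogonal, so $\|\sqrt2w_t-e_0\|^2\ge q_j$ at clock $j$. The inner product $\sqrt2\,w_t^\top v_t$ is zero in a quiet round. In a burst, it is the total weight of the earlier rounds of that burst, which is at most $\beta$. By (2),

$$4\big(f_t(w_t)-f_t(u_t)\big)\ge q_j-2\beta\,\mathbb 1[t\text{ is in a burst}]+\mathbb 1[t\text{ is in a completed burst}].$$

Each aborted burst lies at the end of a different epoch longer than $L$. There are thus at most $Q/\ln L$ of them, and together they subtract at most $2\beta LQ/\ln L=Q/2$. If $k'$ bursts are completed, then

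$$\mathrm{Regret}^T\ge(Q+k'L)/8.$$

If $k'=k$, this is at least $kL/8$.

Suppose that $k'<k$. Consider a round that is neither in a completed burst nor among the first $L$ or last $L$ rounds of its epoch. Such a round is quiet, so $\eta_j+\dots+\eta_{j+L-1}>\beta$. By (8), there are at most $4LQ/\beta$ such rounds. Since there are at most $Q$ epochs,

$$T\le kL+2LQ+\frac{16L^2Q}{\ln L}\le\frac T2+\frac{18L^2Q}{\ln L}.$$

In both cases,

$$\mathcal R(S)\ge\min\Big\{\frac{kL}8,\ \frac{T\ln L}{288L^2}\Big\}=\Omega\big(k(\tau\ln\tau)^{1/3}\big)=\Omega\big((TS^2\ln(T/S))^{1/3}\big).\qquad\square$$

## References

[1] T. Zhai, F. Koriche, H. Wang, and Y. Gao, "Tracking sparse linear classifiers," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.

[2] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *Proc. COLT*, 2021.

[3] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

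[4] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[5] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," in *Proc. NeurIPS*, 2019.

[6] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," in *Proc. COLT*, 2000.

[7] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Tracking the best hyperplane with a simple budget Perceptron," *Mach. Learn.*, vol. 69, pp. 143–167, 2007.

[8] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," in *Proc. COLT*, 2022.

[9] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[10] D. W. Trigg and A. G. Leach, "Exponential smoothing with an adaptive response rate," *Oper. Res. Q.*, vol. 18, pp. 53–59, 1967.

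[11] N. Murata, K.-R. Müller, A. Ziehe, and S. Amari, "Adaptive on-line learning in changing environments," in *Proc. NIPS*, 1996.

[12] S. Pesme, A. Dieuleveut, and N. Flammarion, "On convergence-diagnostic based step sizes for stochastic gradient descent," in *Proc. ICML*, 2020.

[13] M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: A parameter-free dynamic step size schedule," in *Proc. ICML*, 2023.

[14] A. Bifet and R. Gavaldà, "Learning from time-changing data with adaptive windowing," in *Proc. SDM*, 2007.

[15] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *J. Mach. Learn. Res.*, vol. 20, 2019.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
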